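\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\1{{\bf 1}}
\def\inte{\operatorname{int}}
\def\supp{\operatorname{supp}}

\title{Attainable laws in the sale of an indivisible asset:\\
embedding boundary distributions in two orthogonal martingales}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An investor holds an indivisible asset and may take fair gambles orthogonal to it. In natural scale, wealth and price are two orthogonal martingales. We ask which joint laws they can have at the sale. Suppose that the pair is confined to a compact connected set with connected complement, and is stopped on its boundary. We prove that a law is then attainable if and only if it satisfies Jensen's inequality for an explicit family of cut-off products $(x-a)(z-b)$. If the law has finite second moments and each point of its support is the apex of an open quadrant missing the support, the criterion for a start at the origin is
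$$\E[(1+sX)^+(1+tZ)^+]\ge 1\quad\text{for all real } s,t.$$
In that case one convex envelope yields an embedding with a no-trade band, which minimizes every nonnegative running cost that is convex in wealth. Both criteria fail without their support assumptions. For arbitrary compactly supported laws and a deterministic start we obtain a parametrization instead: the attainable laws are the mixtures of those produced by one initial gamble, a deterministic motion and one final jump.
\end{abstract}

\section{Introduction}

This paper studies the distributions that can be produced in the asset sale problem of Henderson and Hobson \cite{hh}. An investor owns one indivisible asset and chooses when to sell it. Meanwhile her wealth may follow any martingale having zero covariation with the price. Such an investment earns nothing and hedges nothing, yet \cite{hh} shows that an investor with power utility may gain from it. Fabre, Royer and Touzi \cite{frt} treat a general diffusion and a general concave utility. They put the price in natural scale and obtain the value as the limit of concave envelopes taken alternately in the two variables.

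The gain exists because orthogonal martingales need not be independent. The underlying question is therefore: \emph{which laws on the plane are the terminal laws of two orthogonal martingales?} This question does not involve the investor's preferences. For one martingale it is the Skorokhod embedding problem, and the answer is a comparison of call prices, see Chacon and Walsh \cite{cw}. Carr and Sturm \cite{cs} use the one-dimensional theory to study the sale without gambles.

For two martingales, the known criterion is Jensen's inequality for \emph{all} separately convex functions. This duality goes back to Burkholder \cite{b84} and to Aumann and Hart \cite{ah}. In the calculus of variations the same laws are the laminates, or gradient Young measures, on diagonal $2\times2$ matrices, see Pedregal \cite{p} and M\"uller \cite{mu}. Guerra \cite{g} reduces such criteria to extremal test functions, of which no list is available. Optimization problems over these laws have been solved for classes of rewards by Mandelbaum, Shepp and Vanderbei \cite{msv} on a rectangle, and by Stolyarov, Vasyunin and Zatitskii \cite{svz} on a strip. We know of no earlier explicit description of all the attainable boundary laws, even for a disc.

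Our objective is to give such a description. Theorem \ref{main} treats laws on the boundary of any compact connected region without holes, with no regularity assumption and an arbitrary initial law in the region. Its test functions are localized products of a call or put on wealth with a call or put on the price. Theorem \ref{band} treats, among others, sale boundaries given by thresholds. There the embedding is computed from a \emph{single} convex envelope, in contrast with the infinite alternation of \cite{frt}. For laws with arbitrary support these tests are not sufficient, and we do not give a complete list of inequalities. Theorem \ref{comb} parametrizes all the compactly supported laws attainable from a point. As an application, when the continuation region is relatively compact, we obtain an optimal strategy with a terminal law of a simple form.

Several ingredients come from earlier work. The products $(x-a)^\pm(z-b)^\pm$ are Tartar's \cite{t}. Matou\v sek and Plech\'a\v c \cite{mp} used quadrants and grids to compute separately convex hulls of finite sets. Section \ref{sect:band} adapts the observation, familiar from Mertens and Zamir \cite{mz}, that convexification in one variable preserves concavity in the other. The key step of Section \ref{sect:comb} is a discrete version of a remark on maximal segments in \cite[Section 1.5]{svz}.

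The paper is organized as follows. Section \ref{sect:form} introduces the model and Section \ref{sect:main} states the results. The three theorems are proved in Sections \ref{sect:char}, \ref{sect:band} and \ref{sect:comb}. The Appendix contains two standard constructions and a counterexample.

\section{Problem formulation}\label{sect:form}

The price solves $dY_t=Y_t[\mu_0(Y_t)dt+\sigma(Y_t)dB_t]$ on $(0,\infty)$, where $\mu_0$ and $\sigma>0$ are bounded and locally Lipschitz. Let $S$ be its scale function, $I$ the range of $S$, and $R:=S^{-1}$. Then $Z:=S(Y)$ solves $dZ_t=\tilde\sigma(Z_t)dB_t$, with $\tilde\sigma$ continuous and positive on $I$. Let $U$ be nondecreasing and concave on $[0,\infty)$ and finite on $(0,\infty)$. Set
$$\bar U(x,z):=U(x+R(z))\quad\text{on}\quad \bar D:=\{(x,z)\in\R\times I:\ x+R(z)\ge0\}.$$

A \emph{strategy} from $p=(x,z)$ consists of a finite stopping time $\tau$ and a c\`adl\`ag martingale $X$ with $[X,B]=0$, where $Z_0=z$. We require that $X+Y\ge0$ on $[0,\tau]$, and that $U(X_\theta+Y_\theta)^-$ be uniformly integrable over stopping times $\theta\le\tau$. As in \cite{hh}, the probability space is part of the strategy and a gamble at time zero is allowed: $X_{0-}=x=\E X_0$. The value is
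$$\bar V(p):=\sup\E\,\bar U(X_\tau,Z_\tau).$$
By \cite[Theorem 3.2]{frt}, $\bar V$ is the smallest separately concave majorant of $\bar U$, and is the increasing limit of the alternating concave envelopes of $\bar U$. On $\inte\bar D$ it is either identically infinite or finite and continuous. The initial gamble does not change this value, by concavity in $x$. We use these facts only for Corollary \ref{liq}.

Let $\lambda,\mu$ be laws on $\R^2$ with finite second moments.

\begin{Definition}
An \emph{embedding} from $\lambda$ to $\mu$ is a continuous $L^2$-bounded martingale $M=(X,Z)$, on some filtered space, such that
$$\langle X,Z\rangle=0,\qquad M_0\sim\lambda,\qquad M_\infty\sim\mu.$$
We write $\lambda\preceq\mu$ if one exists, and $\lambda\preceq_K\mu$ if one exists with values in the set $K$.
\end{Definition}

Embeddings are strategies observed on a different clock. The following is proved in the Appendix.

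\begin{Proposition}\label{real}
Let $p\in\bar D$. Let $\mu$ have finite second moments and be carried by $\{(x,z)\in\bar D: x+R(z)\ge w_0\}$ for some $w_0>0$. Then $\delta_p\preceq\mu$ if and only if $(X_\tau,Z_\tau)\sim\mu$ for a strategy from $p$ such that $(X,Z)_{\cdot\wedge\tau}$ is an $L^2$-bounded martingale.
\end{Proposition}

A function is \emph{bilinear} if it is a linear combination of $1,x,z,xz$. The four \emph{corner functions} with apex $(a,b)$ are
$$(x-a)^\epsilon(z-b)^\eta,\qquad \epsilon,\eta\in\{+,-\},\qquad t^\pm:=\max(\pm t,0).$$
All polygons and quadrants below have horizontal and vertical sides.

\section{Main results}\label{sect:main}

\subsection{General regions without holes}

\begin{Definition}
Let $K\subset\R^2$ be compact. Let $\Pi$ be the closed region bounded by a simple polygon, and let $q=(a,b)$ be a vertex with interior angle $\pi/2$. Assume that every closed side of $\Pi$, except possibly the two which meet at $q$, is disjoint from $K$. The function
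$$c(x,z):=\pm(x-a)(z-b)\1_\Pi(x,z),$$
with the sign that makes it nonnegative near $q$, is called a \emph{cut} of $K$.
\end{Definition}

Near each point of $K$, a cut is either bilinear or equal to a corner function. Our first main result says that these test functions suffice.

\begin{Theorem}\label{main}
Let $K\subset\R^2$ be compact and connected, with connected complement. Let $\lambda$ be a law on $K$ and $\mu$ a law on $\partial K$. Then $\lambda\preceq_K\mu$ if and only if
\begin{equation}\label{cuts}
\int c\,d\mu\ \ge\ \int c\,d\lambda\qquad\text{for every cut $c$ of $K$.}
\end{equation}
\end{Theorem}

The theorem applies to the closure of any Jordan domain. The embedding may touch $\partial K$ before it stops. When $K$ is a horizontal segment, \eqref{cuts} is the classical comparison of call and put prices.

\subsection{The threshold case}

We say that a closed set is in \emph{orthoconvex position} if each of its points is the apex of an open quadrant disjoint from the set. This property does not depend on the scale function.

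It holds for the boundary of any connected open set $O$ whose horizontal and vertical sections are intervals. Indeed, from a point of $\partial O$ there start a horizontal ray and a vertical ray which miss $O$, and $O$ lies on one side of their union. Thus it holds when the investor waits while the price lies between two thresholds, both increasing in her wealth.

Set $\nu:=\mu-\lambda$ and, for $(a,b)\in\R^2$,
\begin{gather*}
\Psi(a,b):=\int|x-a||z-b|\,d\nu,\\
A_1(a,b):=\int|x-a|(z-b)\,d\nu,\qquad A_2(a,b):=\int(x-a)|z-b|\,d\nu.
\end{gather*}
The \emph{occupation measures} of an embedding are
$$\alpha:=\E\int_0^\infty\delta_{M_t}\,d\langle X\rangle_t,\qquad
\beta:=\E\int_0^\infty\delta_{M_t}\,d\langle Z\rangle_t.$$

\begin{Theorem}\label{band}
Let $\lambda,\mu$ have finite second moments, with $\supp\mu$ in orthoconvex position. Then $\lambda\preceq\mu$ if and only if
\begin{equation}\label{corners}
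\int c\,d\mu\ \ge\ \int c\,d\lambda\qquad\text{for every corner function $c$.}
\end{equation}
Assume \eqref{corners}. Let $F(a,\cdot)$ be the convex envelope of $b\mapsto(\Psi-|A_2|)(a,b)$, and let $G:=\Psi-F$. Then there is an embedding $M^*=(X^*,Z^*)$ with the following properties.

{\rm (i)} Its occupation measures are $\frac12\partial_{bb}F$ and $\frac12\partial_{aa}G$, in the sense of distributions.

{\rm (ii)} There are closed intervals $J(b)$, $b\in\R$, such that almost surely
$$X^*\in J(Z^*)\quad d\langle Z^*\rangle\text{-a.e.},\qquad
X^*\notin\inte J(Z^*)\quad d\langle X^*\rangle\text{-a.e.}$$

{\rm (iii)} Among all embeddings from $\lambda$ to $\mu$, it minimizes $\E\int_0^\infty\phi(X_t,Z_t)\,d\langle Z\rangle_t$ simultaneously for all Borel functions $\phi\ge0$ which are convex in $x$.
\end{Theorem}

By (ii), the investor keeps her wealth in a band depending on the price, and does not trade inside the band. In calendar time the cost in (iii) is $\E\int_0^\tau\phi(X_t,Z_t)\tilde\sigma^2(Z_t)dt$. Property (iii) is an analogue of the optimality of Root's embedding \cite{r}.

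For $\lambda=\delta_0$, only the corner functions which are positive at the origin matter. Then \eqref{corners} becomes
\begin{equation}\label{st}
\int(1+sx)^+(1+tz)^+\,d\mu\ \ge\ 1\qquad\text{for all } s,t\in\R.
\end{equation}

\begin{Remark}
Let $f$ take the values $\pm1$ and let $g\in L^2$. The law of $(g+f,g-f)$ lives on two parallel lines, so Theorem \ref{band} applies to it. Hence $(f,g)$ has the terminal law of two continuous $L^2$-bounded martingales, started at $0$ and with equal quadratic variations, if and only if
$$\E\big[(1+s(g+f))^+(1+t(g-f))^+\big]\ge1\qquad\text{for all } s,t\in\R.$$
This describes the joint laws in the continuous-time form of the martingale transform problem of \cite{svz}, where sharp bounds on functionals of $g$ alone are obtained.
\end{Remark}

\begin{Remark}\label{counter}
The assumptions on the support of $\mu$ cannot be dropped. Let $\mu$ give mass $16/38$ to each of $\pm(1,-1)$, mass $2/38$ to each of $\pm(4,4)$, and mass $1/38$ to each of $\pm(4,-4)$. We check in the Appendix that $(\delta_0,\mu)$ satisfies \eqref{corners}, and \eqref{cuts} for $K=[-4,4]^2$, but admits no embedding.
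\end{Remark}

\subsection{Arbitrary supports and optimal liquidation}

\begin{Definition}
Let $\xi$ be a bounded random vector in $\R^2$, and let $\rho$ be uniform on $(0,1)$ and defined on the same space. Set $\gamma(r):=\E[\xi\mid\rho\le r]$. If $\xi-\gamma(\rho)$ almost surely lies on one of the two coordinate axes, the law of $\xi$ is called a \emph{comb} with root $\E\xi$.

A \emph{double comb} with root $p$ is a convex combination, with mean $p$, of two combs whose roots lie on the horizontal line through $p$.
\end{Definition}

A comb is the terminal law of the martingale which follows the deterministic curve $\gamma(e^{-t})$ until time $-\log\rho$, then jumps horizontally or vertically to $\xi$ and stops. The strategy of \cite{hh} and the continuous laminates of \cite{bsv} are built on this pattern. The next result shows that nothing more is needed.

\begin{Theorem}\label{comb}
A compactly supported law $\mu$ satisfies $\delta_p\preceq\mu$ if and only if it is a mixture of double combs with root $p$.
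\end{Theorem}

\begin{Corollary}\label{liq}
Assume that $\bar V$ is finite on $\inte\bar D$, and let $p\in\inte\bar D$ satisfy $\bar V(p)>\bar U(p)$. Assume that the component $O$ of $\{\bar V>\bar U\}\cap\inte\bar D$ containing $p$ has compact closure in $\inte\bar D$.

{\rm (i)} There is an optimal strategy whose terminal law is a double comb carried by $\partial O$.

{\rm (ii)} If $O$ is a Jordan domain, then
$$\bar V(p)=\max_\mu\int\bar U\,d\mu=\inf_g\ \max_{\partial O}\big(\bar U+g-g(p)\big).$$
Here $\mu$ ranges over the laws on $\partial O$ such that $\int c\,d\mu\ge c(p)$ for all cuts $c$ of $\bar O$, and $g$ ranges over the finite nonnegative combinations of these cuts.
\end{Corollary}

\begin{Remark}
The compactness hypothesis follows from Assumption 3.4 of \cite{frt}, under which existence is stated there. The candidate in the arXiv version of \cite{frt} gambles only at the sale and is required to satisfy $\E[X_\tau|Z_\tau]=x$. By Jensen's inequality such a strategy cannot improve on not gambling. We therefore do not use that construction.
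\end{Remark}

\section{Characterizing the attainable laws}\label{sect:char}

\subsection{Necessary conditions and occupation measures}

\begin{Lemma}\label{jensen}
Let $M$ be an embedding. Then $u(M)$ is a uniformly integrable submartingale in each of the following cases.

{\rm (i)} $u$ is a corner function.

{\rm (ii)} $M$ takes values in a compact set $K$, and $u$ is continuous and locally separately convex in a neighbourhood of $K$.
\end{Lemma}

\begin{proof}
In case (i), $u(M)$ is a product of two nonnegative continuous submartingales with zero covariation. It is thus a local submartingale, and it is dominated by $C(1+\sup_t|M_t|^2)\in L^1$. In case (ii), the mollifications of $u$ satisfy $u_{xx},u_{zz}\ge0$ near $K$ and converge uniformly on $K$. We conclude by It\^o's formula.
\end{proof}

This proves the necessity of \eqref{cuts} and of \eqref{corners}.

By It\^o's formula, the occupation measures of an embedding have masses $\int x^2d\nu$ and $\int z^2d\nu$, and satisfy
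\begin{equation}\label{balance}
\int\phi\,d\nu=\frac12\int\phi_{xx}\,d\alpha+\frac12\int\phi_{zz}\,d\beta,\qquad\phi\in C_c^\infty(\R^2).
\end{equation}
The converse is of a well-known type, see \cite{ks}. We give a direct proof in the Appendix.

\begin{Lemma}\label{super}
Let $\lambda,\mu$ have finite second moments, and let $\alpha,\beta$ be finite nonnegative measures satisfying \eqref{balance}. Then they are the occupation measures of an embedding from $\lambda$ to $\mu$. If $\lambda,\alpha,\beta$ are carried by a closed set $K$, this embedding stays in $K$.
\end{Lemma}

In particular, for compact $K$, the set $\mathcal A_K(p):=\{\mu:\delta_p\preceq_K\mu\}$ is convex and weakly compact. Indeed \eqref{balance} is linear, and the occupation measures live on $K$ and have bounded masses.

\subsection{A representation on polygons}

On the grid $h\mathbb Z^2$ we write $\Delta_iu(q):=u(q+he_i)-2u(q)+u(q-he_i)$. Let $P$ be a union of closed grid squares which is bounded by a simple polygon, with $K\subset\inte P$. A \emph{node} is a grid point of $P$. Functions on the nodes are extended to $P$ by bilinear interpolation on each square.

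A \emph{vertical chord} is the closure of a component of the intersection of $\inte P$ with a vertical grid line. Horizontal chords are defined likewise. Distinct vertical chords are disjoint, and each interior node lies on one chord of each kind. The difference $\Delta_1u$ is defined at all nodes of vertical chords, ends included, and $\Delta_2u$ at all nodes of horizontal chords. We call $u$ \emph{grid convex} if all these differences are nonnegative. Such a function is continuous on $P$ and locally separately convex in $\inte P$.

\begin{Lemma}\label{repr}
Let $u$ be grid convex, with $\min(\Delta_1u,\Delta_2u)=0$ at every interior node. Then $u$ is, on $P$, the sum of a bilinear function and a nonnegative combination of cuts of $K$.
\end{Lemma}

\begin{proof}
We proceed in three steps.

\emph{Step 1: a sign.} At interior nodes set $W:=\Delta_1\Delta_2u$. If $\Delta_1u(q)=0$, then
$$W(q)=\Delta_1u(q+he_2)+\Delta_1u(q-he_2)\ge0.$$
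The case $\Delta_2u(q)=0$ is symmetric. Hence $W\ge0$.

Along a vertical chord, $g:=\Delta_1u$ is therefore a nonnegative convex sequence with second differences $W$. We claim that
\begin{equation}\label{dec}
g(z)=\ell(z)+\frac1h\sum_{q=(a,b)}\big[\omega_1^+(q)(z-b)^++\omega_1^-(q)(z-b)^-\big],
\end{equation}
where the sum is over the interior nodes of the chord, $\omega_1^\pm\ge0$, $\omega_1^++\omega_1^-=W$, and $\ell$ is affine and nonnegative on the chord.

To see this, let $z^*$ minimize $g$. Take $\omega_1^+=W$ above $z^*$ and $\omega_1^-=W$ below it. If $z^*$ is interior, take $\omega_1^\pm=g(z^*\pm h)-g(z^*)$ there, and $\ell=g(z^*)$. If $z^*$ is an end, let $\ell$ agree with $g$ at $z^*$ and at its neighbour.

In the same way we decompose $\Delta_2u$ along horizontal chords, with weights $\omega_2^\pm$.

\emph{Step 2: the cuts.} Let $q=(a,b)$ be an interior node and $\epsilon,\eta\in\{+,-\}$. Draw the horizontal segment from $q$ in direction $\epsilon$ and the vertical segment in direction $\eta$, each up to its first point on $\partial P$. Together they divide $P$ into two simple polygons. The one with a right angle at $q$ defines a cut $c_q^{\epsilon\eta}$ of $K$, since its other sides lie in $\partial P$. This cut is continuous on $P$ and bilinear on each square. We have
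\begin{align*}
\Delta_1c_q^{\epsilon\eta}&=h\,(z-b)^\eta\quad\text{on the vertical chord through $q$,}\\
\Delta_2c_q^{\epsilon\eta}&=h\,(x-a)^\epsilon\quad\text{on the horizontal chord through $q$.}
\end{align*}
On every other chord the corresponding difference vanishes, because the two squares adjacent to an edge of that chord lie in the same polygon.

Next, a vertical chord also divides $P$ into two simple polygons. At either end $(a,b)$ of the chord, at least one of them has a right angle. The associated cut has $\Delta_1c=h|z-b|$ on this chord, and zero differences on all the other chords. The two ends give two such cuts. Their nonnegative combinations produce every nonnegative affine function on the chord. The same holds for horizontal chords.

\emph{Step 3.} Subtract from $u$ the function
$$\frac1{h^2}\sum_{q:\,W(q)>0}\ \sum_{\epsilon,\eta}\frac{\omega_2^\epsilon(q)\,\omega_1^\eta(q)}{W(q)}\,c_q^{\epsilon\eta}.$$
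Since $\omega_i^++\omega_i^-=W$, this removes the sum in \eqref{dec} and its horizontal counterpart at the same time. Then subtract the combinations of chord cuts that produce the affine terms $\ell$. The remainder has zero differences on all chords. Its bilinear expressions on any two squares with a common edge therefore coincide. Since $\inte P$ is connected, the remainder is bilinear.
\end{proof}

\subsection{Sufficiency in Theorem \ref{main}}

Assume \eqref{cuts}.

\emph{Step 1: moments.} The function $L(a,b):=\int(x-a)(z-b)\,d\nu$ is affine, because $\nu$ has mass zero. Take for $\Pi$ the rectangles containing $K$ in their interior. We find that $L(a,b)$ has the sign of $ab$, or vanishes, whenever $|a|$ and $|b|$ are both large. Hence $L=0$, and $\nu$ annihilates the bilinear functions.

\emph{Step 2: outer approximation.} Let $h=2^{-n}$. Take the union of the closed grid squares which meet $K$, and add the bounded components of its complement. The resulting set $P_n$ contains $K$ in its interior. Its complement is connected, and so is its interior, because $K$ is connected. Hence $P_n$ is bounded by a simple polygon. Every point of $K^c$ is joined to infinity by a path at positive distance from $K$, so $P_n\downarrow K$.

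Let $\mu_n$ be the exit law from $\inte P_n$ of a planar Brownian motion with initial law $\mu$. Recall that, in arbitrarily short initial time intervals, this motion makes closed loops separating its starting point from infinity. The set $K^c$ is connected and unbounded, and has the starting point in its closure. It must therefore meet each of these loops. Thus the exit times decrease to $0$, and $\mu_n\to\mu$ weakly.

\emph{Step 3: Jensen's inequality on $P_n$.} Let $v$ be grid convex on $P_n$. Consider the grid convex functions which equal $v$ at the boundary nodes. They are bounded above, by convexity along horizontal chords. Their supremum $u$ is again such a function, and $u\ge v$. At each interior node $\min(\Delta_1u,\Delta_2u)=0$, since otherwise $u$ could be raised there. We obtain
$$\int v\,d\lambda\le\int u\,d\lambda\le\int u\,d\mu\le\int u\,d\mu_n=\int v\,d\mu_n.$$
The second inequality follows from Lemma \ref{repr}, Step 1 and \eqref{cuts}. The third holds because $u$ is continuous on $P_n$ and subharmonic in its interior.

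\emph{Step 4: passage to the limit.} By Step 3 and the Farkas lemma, there are nonnegative measures $\alpha_n$ and $\beta_n$, on the nodes of the vertical and horizontal chords respectively, such that
$$\int v\,d(\mu_n-\lambda)=\frac1{2h^2}\int\Delta_1v\,d\alpha_n+\frac1{2h^2}\int\Delta_2v\,d\beta_n$$
for every function $v$ on the nodes. The choice $v=x^2+z^2$ shows that their masses are bounded. Along a subsequence they converge to measures $\alpha,\beta$ on $K$. Taking for $v$ the restriction of $\phi\in C_c^\infty$ gives \eqref{balance} in the limit. By Lemma \ref{super}, $\lambda\preceq_K\mu$. \qed

\section{Optimal embedding}\label{sect:band}

We prove Theorem \ref{band}. Necessity was shown in Lemma \ref{jensen}, so we assume \eqref{corners}.

\subsection{Construction}

\emph{Step 1: the potentials.} Let $(a,b)=t(a_0,b_0)$ with $a_0b_0\ne0$ and $t\to\infty$. Let $c$ be the corner function with this apex which is positive at the origin. The difference $c-\operatorname{sgn}(ab)(x-a)(z-b)$ tends to zero pointwise and is bounded by $C(x^2+z^2)$. Hence the affine function $L(a,b)=\int(x-a)(z-b)d\nu$ satisfies $\liminf\operatorname{sgn}(ab)L\ge0$ along all these rays. It follows that $L=0$, so $\nu$ annihilates the bilinear functions.

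Writing $2t^\pm=|t|\pm t$, we get
$$4\int(x-a)^\epsilon(z-b)^\eta\,d\nu=\Psi+\eta A_1+\epsilon A_2.$$
Thus $\Phi:=\Psi-|A_1|-|A_2|$ is four times the smallest of the four corner integrals. It has three properties:
\begin{equation}\label{Phi}
\Phi\ge0,\qquad \Phi=0\ \text{ on }\supp\mu,\qquad \Phi\to0\ \text{ at infinity.}
\end{equation}
The first is \eqref{corners}. For the second, use a corner function which vanishes on $\supp\mu$. For the third, the corner function pointing away from the origin gives $\Phi\le4\int|xz|\1_{\{|x|\ge|a|,|z|\ge|b|\}}d\mu$.

\emph{Step 2: $G$ is convex in $a$.} Set $H:=\Psi-|A_2|$. Let $F_n(a,\cdot)$ be the convex envelope of the restriction of $H(a,\cdot)$ to $[-n,n]$, and let $G_n:=\Psi-F_n$. These functions are continuous in $a$. Since $A_1$ is affine in $b$, \eqref{Phi} gives
\begin{equation}\label{contact}
|A_1|\le F_n\le H,\qquad\text{with equalities on }\supp\mu\cap\{|b|\le n\}.
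\end{equation}
Fix $b\in[-n,n]$ and $\varepsilon>0$, and put
$$g(a):=G_n(a,b)+\varepsilon\int|x-a|\,d\mu.$$
We show that, near each point $a_0$, $g$ has a convex minorant which touches it at $a_0$. A continuous function with this property is convex. Indeed, if it exceeded one of its chords, the property would fail at the last point where the excess is maximal.

If $F_n=H$ at $(a_0,b)$, we use $G_n\ge|A_2|$ and the fact that $A_2$ is affine in $a$.

Otherwise, let $(b_1,b_2)\ni b$ be the maximal interval on which $F_n(a_0,\cdot)<H(a_0,\cdot)$. The envelope is affine there and equals $H$ at both ends. Write $b=\theta b_1+(1-\theta)b_2$ and
$$k(z):=\theta|z-b_1|+(1-\theta)|z-b_2|-|z-b|.$$
This function is continuous and nonnegative, and vanishes outside $(b_1,b_2)$. For all $a$ we have $F_n(a,b)\le\theta H(a,b_1)+(1-\theta)H(a,b_2)$, with equality at $a_0$. Therefore
\begin{align*}
g(a)\ \ge\ &\theta|A_2(a,b_1)|+(1-\theta)|A_2(a,b_2)|\\
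&+\int|x-a|\,k(z)\,d\lambda+\int|x-a|\,(\varepsilon-k(z))\,d\mu,
\end{align*}
with equality at $a_0$. The first three terms are convex in $a$. By \eqref{contact}, the compact set $\{a_0\}\times\{k\ge\varepsilon\}$ misses $\supp\mu$. Hence $k(z)<\varepsilon$ at all points $(x,z)\in\supp\mu$ with $x$ near $a_0$. The last term is thus convex near $a_0$, as required.

So $g$ is convex. We let $\varepsilon\to0$ and then $n\to\infty$. Since $F_n\downarrow F$, the function $G(\cdot,b)$ is convex.

\emph{Step 3: the embedding.} The function $\Psi$ is locally Lipschitz, $F$ is locally bounded and convex in $b$, and $\Psi-F$ is convex in $a$. Hence $F$ and $G$ are locally Lipschitz. Define nonnegative measures by $\alpha:=\frac12\partial_{bb}F$ and $\beta:=\frac12\partial_{aa}G$. Since $\partial_{aa}\partial_{bb}\Psi=4\nu$, they satisfy \eqref{balance}. Moreover,
\begin{equation}\label{asym}
0\le F-|A_1|\le\Phi,\qquad 0\le G-|A_2|\le\Phi.
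\end{equation}
Comparing slopes at infinity, we see that $\beta_b:=\frac12\partial_{aa}G(\cdot,b)$ has mass $|m(b)|$, where
$$m(b):=\int|z-b|\,d\nu=2\int(z-b)^+d\nu=2\int(z-b)^-d\nu.$$
The function $m$ is integrable, because the second moments are finite. So $\beta$ is finite, and by symmetry so is $\alpha$. Lemma \ref{super} gives an embedding $M^*$ with property (i).

\subsection{Optimality and the no-trade band}

\emph{Proof of {\rm (iii)}.} Let $M$ be any embedding, and let $\Lambda^a$, $L^b$ be the local times of $X$ at $a$ and of $Z$ at $b$. We use Tanaka's formula and integration by parts. The covariation terms vanish, and the stochastic integrals belong to $H^1$ by the Doob and Cauchy--Schwarz inequalities. We obtain $\Psi=F_M+G_M$, where
$$F_M:=\E\int|Z-b|\,d\Lambda^a,\qquad G_M:=\E\int|X-a|\,dL^b,$$
and also $A_2=\E\int(X-a)\,dL^b$.

Hence $G_M\ge|A_2|$, so that $F_M(a,\cdot)$ is a convex minorant of $H(a,\cdot)$. It follows that $F_M\le F$ and $G_M\ge G$.

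The measure $\beta_b^M:=\E\int\delta_{X_t}dL^b_t$ has mass $m(b)$ and satisfies
$$\int|x-a|\,d\beta^M_b=G_M(a,b),\qquad\int(x-a)\,d\beta_b^M=A_2(a,b).$$
By \eqref{Phi} and \eqref{asym}, $G(\cdot,b)$ is convex and asymptotic to $|A_2(\cdot,b)|$. So $\beta_b$ has the same mass and first moment as $\beta_b^M$, and $G(a,b)=\int|x-a|\,d\beta_b$. The inequality $G\le G_M$ thus says that $\beta_b$ precedes $\beta_b^M$ in the convex order. By the occupation times formula,
$$\E\int\phi(M)\,d\langle Z\rangle=\iint\phi(x,b)\,\beta_b^M(dx)\,db\ \ge\ \int\phi\,d\beta .$$

\emph{Proof of {\rm (ii)}.} Consider the open set $N:=\{G>|A_2|\}=\{F<H\}$, with horizontal sections $N_b$. On $N$ the envelope $F$ is locally affine in $b$, so $\alpha(N)=0$.

If $m(b)=0$, then $G(\cdot,b)=0$ and $N_b=\emptyset$. We set $J(b):=\emptyset$.

Otherwise $|A_2(a,b)|=m(b)|a-\bar x|$ for some $\bar x$. On each side of $\bar x$, the function $G-|A_2|$ is convex and tends to zero at infinity, so it is monotone. Thus $N_b$ is empty or is an open interval containing $\bar x$. Let $J(b)$ be the closure of $N_b\cup\{\bar x\}$. Then $\inte J(b)=N_b$, and $\beta_b$ is carried by $J(b)$. Together with (i), this proves (ii). \qed

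\section{Optimal strategy}\label{sect:comb}

\subsection{Proof of Theorem \ref{comb}}

Let $Q$ be a closed square centred at $p$ which contains $\supp\mu$. An embedding with terminal law on $Q$ stays in $Q$, by convexity. Let $\mathcal C$ be the set of double combs with root $p$ carried by $Q$. We show that $\mathcal C$ is compact and that its closed convex hull is $\mathcal A_Q(p)$. The theorem follows, since the closed convex hull of a compact set of laws on $Q$ consists of its mixtures.

\emph{Step 1: $\mathcal C$ is compact.} Let $(\rho_n,\xi_n)$ define combs on $Q$ and converge in law to $(\rho,\xi)$. The functions $r\gamma_n(r)=\E[\xi_n\1_{\{\rho_n\le r\}}]$ are uniformly Lipschitz and converge to $r\gamma(r)$. So $\gamma_n\to\gamma$ locally uniformly on $(0,1]$, and $\xi_n-\gamma_n(\rho_n)$ converges in law to $\xi-\gamma(\rho)$. The limit therefore lies on the axes. Compactness of the set of combs, and then of $\mathcal C$, follows.

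\emph{Step 2: $\mathcal C\subset\mathcal A_Q(p)$.} For a comb, put $\zeta:=\xi-\gamma(\rho)$. We have $r\gamma'(r)=\E[\zeta|\rho=r]$ almost everywhere. For smooth $\phi$, integrating the derivative of $r\phi(\gamma(r))$ gives
$$\phi(\E\xi)=\E\big[\phi(\gamma(\rho))+\nabla\phi(\gamma(\rho))\cdot\zeta\big].$$
Since $\zeta_1\zeta_2=0$, Taylor's formula yields
$$\E\phi(\xi)-\phi(\E\xi)=\E\int_0^1(1-s)\,\big(\zeta_1^2\phi_{xx}+\zeta_2^2\phi_{zz}\big)(\gamma(\rho)+s\zeta)\,ds.$$
This has the form \eqref{balance}. So does the contribution of the initial horizontal splitting, and Lemma \ref{super} applies.

\emph{Step 3: optimization on a grid.} Let $f\in C(Q)$, and take a square grid on $Q$ which contains $p$. Let $u$ be the smallest majorant of $f$ on the grid such that $\Delta_iu\le0$ wherever these differences are defined. Let $E_i$ be the set where $\Delta_iu$ is defined and vanishes. By minimality, $u=f$ outside $E_1\cup E_2$.

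For $q\in E_1$, let $q^-$ and $q^+$ be the nearest grid points to its left and right which are not in $E_1$. Then $u$ is affine between them. Suppose that both belong to $E_2$. Between them, $\Delta_2u$ is the sum of two concave sequences and an affine one. It is nonpositive and vanishes at both ends, so it vanishes at $q$. Consequently, if $q\in E_1\setminus E_2$, one of $q^\pm$ lies outside $E_1\cup E_2$. The symmetric statement holds for $q\in E_2\setminus E_1$.

Starting from any $q_0\notin E_1\cap E_2$, we can thus define points $s_k\notin E_1\cup E_2$ and $q_{k+1}\notin E_1\cap E_2$, on a common horizontal or vertical line, such that
$$q_k=\theta_ks_k+(1-\theta_k)q_{k+1},\qquad u(q_k)=\theta_kf(s_k)+(1-\theta_k)u(q_{k+1}).$$
If $q_k\notin E_1\cup E_2$, we take $s_k=q_{k+1}=q_k$ and $\theta_k=1/2$. The numbers $\theta_k\in(0,1)$ take finitely many values, so $r_k:=\prod_{j<k}(1-\theta_j)\to0$.

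Set $\xi:=s_k$ on $\{r_{k+1}<\rho\le r_k\}$. Then $\gamma(r_k)=q_k$, and $\gamma(r)\in[q_{k+1},q_k]$ for $r_{k+1}<r\le r_k$. So $\xi$ defines a comb with root $q_0$, and $\E f(\xi)=u(q_0)$. We apply this at $p$ if $p\notin E_1$, and at $p^\pm$ otherwise. This gives $u(p)\le\max_{\pi\in\mathcal C}\int f\,d\pi$.

\emph{Step 4.} The bilinear interpolation of $u$ is separately concave on $Q$, and is at least $f-o(1)$ as the mesh tends to zero. Lemma \ref{jensen}, applied to dilations of $-u$ about $p$, gives
$$\int f\,d\pi\le u(p)+o(1)\qquad\text{for all }\pi\in\mathcal A_Q(p).$$
Hence every continuous linear functional has the same maximum on $\mathcal A_Q(p)$ and on $\mathcal C$. We conclude by the Hahn--Banach theorem. \qed

\subsection{Proof of Corollary \ref{liq}}

Let $\varepsilon>0$. Since $\bar V$ is the limit of alternating concave envelopes, finitely many horizontal and vertical two-point splittings lead from $p$ to a law with reward at least $\bar V(p)-\varepsilon$. Performing each splitting with a Brownian motion gives an embedding $M$.

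Let $T\le\infty$ be its exit time from $O$. Jensen's inequality along the remaining splittings gives, on $\{T<\infty\}$,
$$\E[\bar U(M_\infty)|\mathcal F_T]\le\bar V(M_T)=\bar U(M_T).$$
Thus $\E\bar U(M_T)\ge\bar V(p)-\varepsilon$. By compactness, some $\mu^*\in\mathcal A_{\bar O}(p)$ satisfies $\int\bar U\,d\mu^*\ge\bar V(p)$.

On the other hand, Lemma \ref{jensen} gives
$$\int\bar U\,d\mu\le\int\bar V\,d\mu\le\bar V(p)\qquad\text{for all }\mu\in\mathcal A_{\bar O}(p).$$
Hence $\int\bar U\,d\mu^*=\bar V(p)$ and $\mu^*(O)=0$.

By Theorem \ref{comb}, $\mu^*$ is a mixture of double combs, almost all of them carried by $\partial O$. One of these has reward at least $\bar V(p)$. Proposition \ref{real} turns it into a strategy, which proves (i).

The first equality in (ii) now follows from Theorem \ref{main} with $K=\bar O$. The second is the minimax theorem for $\int(\bar U+g)\,d\mu-g(p)$, with $\mu$ ranging over the compact convex set of all laws on $\partial O$. \qed

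\section{Appendix}

\noindent\textbf{Proof of Lemma \ref{super}.}
Choose $\chi\in C_c^\infty(\R)$ with $\chi\ge0$ and $\sum_i\chi(\cdot-i)=1$. Let $\psi:=\chi*(1-|\cdot|)^+$. Then $\sum_i\psi(\cdot-i)=1$ and $\psi''=\chi(\cdot+1)-2\chi+\chi(\cdot-1)$. For $q=(ih,jh)$ set
\begin{align*}
\lambda_h(q)&:=\int\psi(x/h-i)\,\psi(z/h-j)\,d\lambda,\\
\alpha_h(q)&:=h^{-2}\int\chi(x/h-i)\,\psi(z/h-j)\,d\alpha.
\end{align*}
Define $\mu_h$ like $\lambda_h$, and $\beta_h$ like $\alpha_h$ with $\chi$ and $\psi$ exchanged. Equation \eqref{balance} becomes
$$\mu_h-\lambda_h=\tfrac12\Delta_1\alpha_h+\tfrac12\Delta_2\beta_h.$$

Consider the chain started from $\lambda_h$ which, at $q$, makes a symmetric horizontal step, makes a symmetric vertical step, or stops, with probabilities proportional to $\alpha_h(q)$, $\beta_h(q)$ and $\mu_h(q)$. It stops if all three vanish. Let $\mathsf P$ be its substochastic kernel, and $v:=\alpha_h+\beta_h+\mu_h$. The last display reads $v=\lambda_h+v\mathsf P$.

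Hence $d:=v-\sum_{n\ge0}\lambda_h\mathsf P^n$ is nonnegative and summable, and $d=d\mathsf P$. Comparing total masses gives $d\mu_h=0$ pointwise. So $\alpha':=d\alpha_h/v$ and $\beta':=d\beta_h/v$, with $0/0=0$, satisfy
$$\alpha'+\beta'=d,\qquad\Delta_1\alpha'+\Delta_2\beta'=0.$$
The column sums of $\alpha'$ then form a summable affine sequence, so they vanish. Likewise $\beta'=0$, and $d=0$. Thus $v$ is the expected number of visits. The chain stops with law $\mu_h$, and its expected numbers of horizontal and vertical steps from $q$ are $\alpha_h(q)$ and $\beta_h(q)$.

Perform each step by running a Brownian motion in the relevant coordinate until it has moved by $\pm h$. We obtain an embedding $M^h$ with
$$\langle X^h\rangle_t+\langle Z^h\rangle_t=t\wedge T^h,\qquad \E T^h=(\alpha+\beta)(\R^2).$$
Its occupation measures converge weakly to $\alpha$ and $\beta$ as $h\to0$.

The brackets are $1$-Lipschitz. So the laws of $(M^h,\langle X^h\rangle,\langle Z^h\rangle,T^h)$ are tight, and the martingale properties pass to a limit point. This limit is constant after a time $T$ with $\E T<\infty$, and is an embedding $M$ from $\lambda$ to $\mu$.

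By Fatou's lemma its occupation measures are at most $\alpha$ and $\beta$. They have the same masses as $\alpha$ and $\beta$, as we see by applying \eqref{balance} to cut-offs of $x^2$ and $z^2$. So they equal $\alpha$ and $\beta$. In the last assertion of the lemma, $M_0\in K$ and $M_t\in K$ for almost every $t\le T$. By continuity, $M$ stays in $K$. \qed

\medskip
\noindent\textbf{Proof of Proposition \ref{real}.}
Given a strategy, apply It\^o's formula to $\phi(X,Z)$. Each jump, including the one at time zero, contributes
$$(\Delta X)^2\int_0^1(1-s)\phi_{xx}(X_-+s\Delta X,Z)\,ds.$$
This gives \eqref{balance} with finite measures, and Lemma \ref{super} applies.

Conversely, let $M=(X,Z)$ be an embedding. Since $Z_\infty\in I$, optional stopping shows that each path of $Z$ stays in a compact subset of $I$. If $a+R(b)\le w_0$, the nonnegative submartingale $(X-a)^-(Z-b)^-$ has terminal value zero, so it vanishes identically. Hence $X+R(Z)\ge w_0$ at all times. This gives the solvency and integrability conditions. Set
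$$C_t:=\int_0^t\tilde\sigma^{-2}(Z)\,d\langle Z\rangle,\qquad\tau:=C_\infty<\infty,\qquad\theta_s:=\inf\{t:C_t>s\}.$$
In the filtration $(\mathcal F_{\theta_s})$, the process $Z_\theta$ is a continuous martingale, and $\int\tilde\sigma^{-1}(Z_\theta)\,dZ_\theta$ is a Brownian motion stopped at $\tau$. Continue it independently after $\tau$ to obtain $B$. Then $Z_\theta$ is the given diffusion stopped at $\tau$. Finally $X_\theta$ and $X_\theta Z_\theta$ are c\`adl\`ag martingales. So $[X_\theta,Z_\theta]=0$, and hence $[X_\theta,B]=0$. \qed

\medskip
\noindent\textbf{Verification of Remark \ref{counter}.}
The law $\mu$ annihilates $x$, $z$ and $xz$. With $u=1+sx$ and $v=1+tz$, inequality \eqref{st} therefore means
$$\int(u^+v^-+u^-v^+-u^-v^-)\,d\mu\ge0.$$
We may assume $st\ne0$. Let $\kappa:=(4|s|-1)^+(4|t|-1)^+$. The integrand equals $-\kappa$ at the outer atom where $sx<0$ and $tz<0$. It is at least $\kappa$ at the two neighbouring outer atoms. The only other negative value occurs when $st<0$, at one inner atom, and is at least $-\kappa/16$. So $38$ times the integral is at least $(-2+1+1)\kappa$ if $st>0$, and at least $(-1-1+2+2)\kappa$ if $st<0$. This proves \eqref{corners}. On a square every cut is bilinear or agrees with a corner function, so \eqref{cuts} holds too.

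The obstruction is Burkholder's weak type inequality \cite{b79}. An embedding of $\mu$ would reach the boundary of $[-1,1]^2$ at some time $T\le\infty$. On this boundary $|x+z|=1+xz$. Hence
$$\int|x+z|\,d\mu\ \ge\ \E|X_T+Z_T|=1.$$
But the left-hand side equals $16/19$. \qed

\end{document}
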